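# SignGD Flow Stops by Time $2^d-1$ on Every Convex Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign gradient descent (signGD) flow is a standard model for the early phase of RMSprop and Adam. In one dimension its stopping time equals the initial distance to the minimizer, whatever the curvature. We determine how much of this survives in higher dimension. On a convex quadratic of rank $r$, the flow stops within $2^r-1$ times the initial $\ell_\infty$ distance, for every spectrum, and this constant is optimal. The same argument shows that $k$ outlying eigenvalues of arbitrary size are removed within $2^k-1$ times that distance. Good conditioning cannot replace low rank: for every condition number $\kappa>1$ the worst stopping time grows like a power of the dimension, and we find the exponent to leading order as $\kappa\to1$. The upper bounds extend to the RMSprop flow, to RMSprop with a fixed learning rate, and to Adam with equal momentum factors.

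## 1 Introduction

RMSprop (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2015) often reduce the loss very quickly at the start of training. Ma, Wu and E (2020) explain this through the signGD flow, which approximates both algorithms at small learning rates. Under the Polyak–Łojasiewicz (PL) condition $\|\nabla f\|_2^2\ge\mu(f-f^*)$, they prove that the flow stops by time
$$T_{\rm PL}=2\sqrt{(f(x_0)-f^*)/\mu}.$$
They then remark, on the basis of a one-dimensional parabola, that the flow does not depend on the curvature at all. Their bound does depend on it as soon as there are two different curvatures. For the Hessian $\mathrm{diag}(1,\lambda)$ with $\lambda<1$ and $x_0=(1,0)$, the flow stops at time $1$, while $T_{\rm PL}=\lambda^{-1/2}$. For a non-diagonal Hessian the truth is less clear, because coordinates can move away from the minimizer. This leads to our question: *on quadratics, is the stopping time bounded in terms of the initial distance alone, and what is the best constant?*

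The closest earlier bounds all degenerate with the curvature. Leplat et al. (2025) extend the PL bound to every norm. They also give an exponential rate governed by the radius of the initial sublevel set, and note that for separable objectives the stopping time equals the initial distance. On a quadratic, the signGD flow is equivalent to the gradient flow of a seminorm. For such flows Bungert et al. (2021) bound the extinction time from below by the dual norm of the initial point, and from above through a Poincaré constant. Das et al. (2024) obtain guarantees for Adam that are free of the condition number when the Hessian is diagonal, but their general bounds involve the conditioning of the rescaled Hessian. A curvature-free bound is known in Euclidean geometry, where the worst path length of gradient flow on a quadratic is of order $\sqrt d$ times the initial distance (Gupta et al., 2021). That bound uses a decoupling in the eigenbasis, which the signGD flow lacks.

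**Contributions.** Let $R$ be the initial $\ell_\infty$ distance to the set of minimizers.

1. On a convex quadratic of rank $r$, the signGD flow stops by time $(2^r-1)R$, and the constant is optimal. More generally, by time $(2^k-1)R$ the loss is below a level that does not involve the $k$ largest eigenvalues.
2. For every fixed condition number $\kappa>1$, the worst stopping time is polynomial in the dimension. As $\kappa\downarrow1$, the exponent is asymptotic to $\log2\,/\,(2\log\frac1{\kappa-1})$.
3. The RMSprop flow, RMSprop with a fixed learning rate, and Adam with equal momentum factors satisfy bounds of the same type. The time they need does not involve the smallest eigenvalue, and involves the largest at most logarithmically.

We combine a speed limit with an energy identity, as DeVore and Temlyakov (1996) did for greedy approximation; see Klusowski and Siegel (2023) for later work on dimension-free rates. The new ingredient is an integral inequality for symmetric convex bodies (Lemma 1), in which each dimension contributes at most $\log 2$. Comparable powers of two appear in Gaussian elimination (Wilkinson, 1961) and in width estimates for reduced bases (Binev et al., 2011).

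Throughout, $f(x)=\frac12x^TAx$ on $\mathbb R^d$ with $A\succeq0$, and $g=Ax$ is the gradient. The nonzero eigenvalues are $\lambda_1\ge\dots\ge\lambda_r$, and $\lambda_{r+1}=0$. We put the origin at a minimizer nearest to $x_0$ in $\ell_\infty$, so that $R=\|x_0\|_\infty$, and we assume $R>0$. With this notation $T_{\rm PL}=\sqrt{2f(x_0)/\lambda_r}$. Squares, roots and quotients of vectors act coordinatewise.

## 2 Preliminaries

### 2.1 Adaptive gradient algorithms

Both algorithms have the form $x_{n+1}=x_n-\eta u_n$. Starting from $m_0=v_0=0$, let
$$v_{n+1}=\alpha v_n+(1-\alpha)g_n^2,\qquad m_{n+1}=\beta m_n+(1-\beta)g_n ,$$
with $\alpha,\beta\in[0,1)$. The updates are
$$\text{RMSprop: } u_n=\frac{g_n}{\sqrt{v_{n+1}}+\epsilon},\qquad 
\text{Adam: } u_n=\frac{m_{n+1}/(1-\beta^{n+1})}{\sqrt{v_{n+1}/(1-\alpha^{n+1})}+\epsilon}.$$
Discrete signGD is Adam with $\alpha=\beta=\epsilon=0$ and the convention $0/0=0$.

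### 2.2 Continuous-time limits

Ma, Wu and E consider two limits as $\eta\to0$. With $\alpha=1-a\eta$, RMSprop becomes the **RMSprop flow**
$$\dot v=a(g^2-v),\qquad \dot x=-\frac{g}{\sqrt v+\epsilon},\qquad v(0)=0. \tag{1}$$
With fixed momentum factors, followed by $\epsilon\to0$, both algorithms lead to the **signGD flow**
$$\dot x\in-\mathrm{Sign}(g), \tag{2}$$
where $\mathrm{Sign}(0)=[-1,1]$ in each coordinate. A solution is an absolutely continuous curve that satisfies (2) almost everywhere. Solutions exist and include all Filippov solutions (Leplat et al., 2025). Our results hold for every solution.

From (2) we read off
$$\|x(t)\|_\infty\le R+t,\qquad \frac{d}{dt}f(x(t))=-\|g(t)\|_1. \tag{3}$$
The stopping time is $T=\inf\{t:f(x(t))=0\}$. The speed limit gives $T\ge R$.

## 3 SignGD: Fast convergence at any curvature

Consider $f=\frac12(x_1-\delta x_2)^2+\frac12\delta^4x_2^2$ with small $\delta>0$, started at $(1,1)$. The first coordinate needs about one unit of time to approach zero. Meanwhile $\partial_2f<0$, so the second coordinate climbs to about $2$, and it needs two more units to return. Each further coordinate can double the distance again. The next proposition says that nothing worse can happen.

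**Proposition 1.** *Every solution of (2) satisfies*
$$T\le(2^r-1)R .$$
*If $A\succ0$, then also $\sup_t\|x(t)\|_\infty\le2^{d-1}R$. Neither constant can be lowered, for any $1\le r\le d$.*

For least squares with $n$ samples we have $r\le n$. The bound then depends neither on the number of parameters nor on the conditioning of the data.

**An inequality for convex bodies.** Let $K$ be a compact convex set in a Euclidean space with $K=-K$. Let $h_K(\xi)=\max_{\zeta\in K}\langle\xi,\zeta\rangle$. Fix $\gamma\in(0,1]$ and define
$$\varphi_K(z)=\inf\{h_K(\xi):\ \xi\in K,\ \|\xi\|_2^2\ge z\},\qquad J_K(y)=\int_y^\infty\frac{dz}{2(z+\gamma\varphi_K(z))},$$
where $\inf\emptyset=\infty$. The function $\varphi_K$ is nondecreasing, hence measurable.

**Lemma 1.** *If every point of $K$ is within distance $w\ge0$ of a $k$-dimensional subspace $V$, then*
$$J_K(w^2)\le k\log(1+1/\gamma).$$

*Proof.* Let $P$ be any orthogonal projection such that $\|\xi-P\xi\|_2\le w$ on $K$. Take $\xi\in K$ with $\|\xi\|_2^2\ge z+w^2$. Then $\|P\xi\|_2^2\ge z$, and for every $\zeta\in K$,
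$$\langle\xi,\zeta\rangle\ge\langle P\xi,P\zeta\rangle-w^2 .$$
Hence $\varphi_K(z+w^2)\ge\varphi_{PK}(z)-w^2$. Since $\gamma\le1$, the shift in $z$ pays for this loss:
$$z+w^2+\gamma\varphi_K(z+w^2)\ge z+\gamma\varphi_{PK}(z).$$
Integrating the reciprocals over $z>0$ gives
$$J_K(w^2)\le J_{PK}(0). \tag{4}$$

Projecting onto $V$, we see that it suffices to prove $J_K(0)\le k\log(1+1/\gamma)$ when $K\subset V$. We use induction on $k$. For $k=0$ we have $\varphi_K(z)=\infty$ for all $z>0$, so $J_K(0)=0$.

For $k\ge1$, let $e$ minimize $h_K$ over the unit vectors of $V$, and now put $w=h_K(e)$. Then $\varphi_K(z)\ge w\sqrt z$, so
$$\int_0^{w^2}\frac{dz}{2(z+\gamma\varphi_K(z))}\le\int_0^{w}\frac{ds}{s+\gamma w}\le\log(1+1/\gamma).$$
By symmetry, $|\langle e,\xi\rangle|\le w$ on $K$. Thus (4) applies to the projection onto $V\cap e^\perp$, and the induction hypothesis gives $J_K(w^2)\le(k-1)\log(1+1/\gamma)$. Adding the two bounds finishes the proof. ∎

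We apply the lemma to $K=A^{1/2}[-1,1]^d$. For $\xi=A^{1/2}x$ we have $\|\xi\|_2^2=x^TAx$ and $h_K(\xi)=\|Ax\|_1$. Therefore $\varphi_K$ equals
$$\varphi(z)=\inf\{\|Ax\|_1:\ \|x\|_\infty\le1,\ x^TAx\ge z\}.$$
Every point of $K$ is within $\sqrt{d\lambda_{k+1}}$ of the span of the top $k$ eigenvectors. Lemma 1 then gives
$$J_K(d\lambda_{k+1})\le k\log(1+1/\gamma),\qquad 0\le k\le r. \tag{5}$$

The next lemma converts (5) into a bound on time. Its exceptional set will be needed in Section 4.

**Lemma 2.** *Let $\rho>0$, and let $Z$ be positive, nonincreasing and absolutely continuous on $[0,t_1]$. Let $S\subset[0,t_1]$ be measurable. Suppose that for almost every $t\in S$ there is $y\in\mathbb R^d$ with*
$$\|y\|_\infty\le\rho+t,\qquad Z(t)\le y^TAy,\qquad \dot Z(t)\le-2\gamma\|Ay\|_1 .$$
*Put $z(t)=Z(t)/(\rho+t)^2$. Then*
$$\int_S\frac{dt}{\rho+t}\le\int_{z(t_1)}^{z(0)}\frac{dz}{2(z+\gamma\varphi(z))}. \tag{6}$$
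*If moreover $z(t_1)\ge d\lambda_{k+1}$ and $[0,t_1]\setminus S$ has measure at most $t_b$, then*
$$\rho+t_1\le(1+1/\gamma)^k(\rho+t_b). \tag{7}$$

*Proof.* Write $\tau=\rho+t$. The function $z$ is decreasing and absolutely continuous. For almost every $t\in S$, the point $y/\tau$ is admissible in the definition of $\varphi(z(t))$. Hence
$$-\dot z=\frac{2z}{\tau}-\frac{\dot Z}{\tau^2}\ge\frac2\tau\big(z+\gamma\varphi(z)\big).$$
Divide by $2(z+\gamma\varphi(z))$, integrate, and change variables to obtain (6).

Under the additional assumptions, the right side of (6) is at most $k\log(1+1/\gamma)$ by (5). The left side is at least $\log\frac{\rho+t_1}{\rho+t_b}$, because its integrand is decreasing. This is (7). ∎

*Proof of Proposition 1.* Let $t_1<T$. By (3), Lemma 2 applies with $Z=2f(x(\cdot))$, $y=x(t)$, $\rho=R$, $\gamma=1$ and $S=[0,t_1]$. With $k=r$ and $t_b=0$, inequality (7) reads $R+t_1\le2^rR$. Now let $t_1\uparrow T$.

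If $A\succ0$, then $x(t)=0$ for $t\ge T$. For $t\le T$, the speed limit gives
$$\|x(t)\|_\infty\le\min\{R+t,\,T-t\}\le\tfrac12(R+T)\le2^{d-1}R .$$
Optimality is proved in Appendix A. ∎

**Remark.** The proof of $T\le(2^r-1)R$ uses the cube only through $K$. The bound therefore holds for normalized steepest descent in any norm, with $R$ measured in that norm. This includes the spectral norm on matrices. In the same way, the gradient flow of a seminorm on $\mathbb R^r$ becomes extinct within $2^r-1$ times the dual norm of its initial point, whenever that dual norm is finite. Thus the lower bound of Bungert et al. (2021) is attained up to a factor that depends only on the dimension.

**Outlying eigenvalues.** Hessians of neural networks tend to have a few eigenvalues far above the rest (Sagun et al., 2017). The flow removes these in a time that depends only on their number, a property familiar from conjugate gradients (Axelsson and Lindskog, 1986).

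**Proposition 2.** *For $0\le k\le r$ and $t_k=(2^k-1)R$,*
$$f(x(t_k))\le\tfrac12\,4^kR^2\,d\lambda_{k+1}.$$
*Moreover,*
$$T+R\le2\sqrt{R\,T_{\rm PL}},\qquad T+R\le2^{k+1}\Big(\frac{d\lambda_{k+1}}{\lambda_r}\Big)^{1/4}R\quad(0\le k<r).$$

*Proof.* Use Lemma 2 as above. If the first claim fails, then $z(t_k)>d\lambda_{k+1}$. By continuity the same holds at some $t_1>t_k$, which contradicts (7).

For the other claims, (6) gives
$$\log\frac{R+T}{R}\le\int_0^{z(0)}\frac{dz}{2(z+\varphi(z))},\qquad z(0)=\lambda_r\frac{T_{\rm PL}^2}{R^2}\ge\lambda_r .$$
Since $\|Ax\|_1\ge\|Ax\|_2\ge\sqrt{\lambda_rx^TAx}$, we have $\varphi(z)\ge\sqrt{\lambda_rz}$. So the integral over $(0,\lambda_r)$ is at most $\log2$. Since $\varphi(z)\ge z$, the integral over $(\lambda_r,y)$ is at most $\frac14\log(y/\lambda_r)$. Taking $y=z(0)$ gives the second claim. Taking $y=d\lambda_{k+1}$ and bounding the rest of the integral by (5) gives the third. ∎

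The time $t_k$ cannot be shortened, by the optimality of Proposition 1 in rank $k$. Since $2\sqrt{RT_{\rm PL}}-R\le T_{\rm PL}$, the second bound is never worse than the PL bound.

**Well-conditioned problems.** Let $M(d,\kappa)$ be the supremum of $T/R$ over all solutions and all $A\succ0$ of size $d$ with $\lambda_1/\lambda_d\le\kappa$. We have $M(d,1)=1$, and $M(d,\kappa)\to2^d-1$ as $\kappa\to\infty$. One might expect a bound independent of $d$ when $\kappa$ is close to $1$. There is none.

**Proposition 3.** *Let $e_-(\kappa)$ and $e_+(\kappa)$ be the lower and upper limits of $\log M(d,\kappa)/\log d$ as $d\to\infty$. For every $\kappa>1$,*
$$0<e_-(\kappa)\le e_+(\kappa)\le\tfrac14,$$
*and*
$$e_\pm(\kappa)=\frac{\log2+o(1)}{2\log\frac1{\kappa-1}}\qquad\text{as }\kappa\downarrow1 .$$
*For $\kappa\ge2$, the quantity $\log(1+M(d,\kappa))$ lies between two absolute positive multiples of $\min\{d,\log(\kappa d)\}$.*

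The proof is in Appendix B. In particular, a stopping time exponential in $d$ requires a condition number exponential in $d$.

## 4 RMSprop and Adam: The length of the initial phase

The RMSprop flow remembers old gradients, and a large old gradient can hold a coordinate almost still. We show that the time lost in this way is only logarithmic. In this section $G$ is any bound on $\|g\|_\infty$ along the part of the trajectory under consideration, and for $\epsilon>0$ we put
$$\ell=2\log(2+2G/\epsilon).$$
The loss decreases along (1), so for that flow one can take $G=\sqrt{2\lambda_1f(x_0)}$.

**Proposition 4.** *Let $a,\epsilon>0$, $\theta\in(0,\frac13]$ and $0\le k\le r$. Put*
$$t_*=\Big(\frac2{1-\theta}\Big)^k\Big(R+\frac{3\ell}{a\theta}\Big).$$
*Every solution of (1) satisfies*
$$2f(x(t_*))\le(1+\theta)\,t_*^2\,d\lambda_{k+1}+t_*\,d\epsilon/\theta .$$

The proof is in Appendix C. Take $k=r$ and $\theta=1/(r+2)$. Then on any convex quadratic, diagonal or not, the loss falls to $O(r\,t_*d\epsilon)$ by a time
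$$t_*=O\big(2^r(R+r\ell/a)\big).$$
As $\ell/a\to0$ and then $\theta\to0$, the time $t_*$ tends to $2^kR$, so the base $2$ of Proposition 1 is recovered.

### 4.1 Fixed learning rates

With a fixed learning rate the iterates need not converge. For $f=x^2/2$ and $\epsilon=0$, RMSprop has the 2-periodic solution $\pm\eta/2$ of Ma, Wu and E; Loh et al. (2026) study such orbits in higher dimension. Put
$$\Lambda=\sum_{i,j}|A_{ij}| .$$
On that orbit the gradient has size $\eta\Lambda/2$. We therefore ask how many steps it takes to bring the gradient down to order $\eta\Lambda$. For Adam we treat $\alpha=\beta$, the choice that Ma, Wu and E found most stable.

**Proposition 5.** *Let $0\le k\le r$, and let $N$ be an even integer.*

*(a) For RMSprop with $\epsilon>0$, if $N\ge2\cdot13^k\big(\frac R\eta+\frac{9\ell}{1-\alpha}\big)$, then*
$$\min_{n<N}\|g_n\|_1\le3\eta\Lambda+2d\epsilon+12N\eta\,d\lambda_{k+1}.$$

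*(b) For Adam with $\alpha=\beta$ and $\epsilon\ge0$, if $N\ge2\cdot3^kR/\eta$, then*
$$\min_{n<N}\|g_n\|_1\le\frac{14\eta\Lambda}{1-\beta}+2d\epsilon+2N\eta\,d\lambda_{k+1}.$$

The proof is in Appendix D. In (a) we have $\|u_n\|_\infty\le(1-\alpha)^{-1/2}$, so one can always take $G=\Lambda(R+N\eta/\sqrt{1-\alpha})$. Hence $\ell$ grows only logarithmically in $N$.

For $k=r$ the last term in each bound vanishes. For comparison, the standard estimate for signGD is
$$\min_{n<N}\|g_n\|_1\le \frac{f(x_0)}{N\eta}+\frac{\eta\Lambda}2$$
(Xie et al., 2024). It may need order $(R/\eta)^2$ steps to certify the level $\eta\Lambda$. At fixed rank, Proposition 5 needs order $R/\eta$ steps, which is the order of the time needed just to travel to a minimizer.

## 5 Discussion

On quadratics, the stopping time of the signGD flow is bounded independently of the curvature, and the exact price is a factor $2^r-1$. This is a worst-case constant. Propositions 2, 4 and 5 are most informative when a few directions carry most of the initial loss.

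Several questions remain. We have not determined $e_\pm(\kappa)$ for fixed $\kappa$, and we do not claim that the exponent $\frac14$ or the bases $3$ and $13$ are optimal. We have no analogue of Proposition 4 for the Adam flow, because our bound for Adam pays for the lag of the momentum through the factor $1/(1-\beta)$. Finally, Lemma 1 relies on the symmetry of the bilinear form $x^TAy$, so general convex losses are outside its scope.

## References

- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.
- P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43, 2011.
- L. Bungert, M. Burger, A. Chambolle and M. Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. *Anal. PDE* 14, 2021.
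- R. Das, N. Agarwal, S. Sanghavi and I. Dhillon. Towards quantifying the preconditioning effect of Adam. arXiv:2402.07114, 2024.
- A. Défossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.* 5, 1996.
- N. Dimitrieski, M. C. Honecker, C. Scherer and C. Ebenbauer. Global stability and step size robustness of RMSProp. arXiv:2603.15823, 2026.
- C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR* 22, 2021.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- J. Klusowski and J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- V. Leplat, S. Mayorga, R. Hildebrand and A. Gasnikov. Norm-constrained flows and sign-based optimization: theory and algorithms. arXiv:2508.18510, 2025.
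- K. Loh, J. D. Mireles James, Z. Xu and M. Tao. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.
- C. Ma, L. Wu and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. arXiv:2009.06125, 2020.
- L. Sagun, U. Evci, V. U. Güney, Y. Dauphin and L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
- T. Tieleman and G. Hinton. Lecture 6.5, RMSprop. Coursera, 2012.
- J. H. Wilkinson. Error analysis of direct methods of matrix inversion. *J. ACM* 8, 1961.
- S. Xie, M. A. Mohamadi and Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198, 2024.

## Appendix A. Proof of optimality in Proposition 1

One construction serves here and in Appendix B. Fix $n\ge1$, $\delta\in(0,\frac12)$ and $\sigma>2/\delta$, and put
$$q=\frac{2\delta\sigma}{\delta\sigma+2}\in(1,2).$$
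Split the coordinates into blocks $I_1,\dots,I_n$. Let $D$ be diagonal, with the value $D_i=\sigma^{-2i}/|I_i|$ on $I_i$. Let $\bar x_i$ be the mean of $x$ over $I_i$, and let $y_i=\sigma^{-i}\bar x_i$. Define
$$f(x)=\tfrac12x^TDx-\delta\sum_{i=1}^{n-1}y_iy_{i+1}.$$
Since $|\sum y_iy_{i+1}|\le\sum y_i^2\le x^TDx$, the Hessian satisfies
$$(1-2\delta)D\preceq A\preceq(1+2\delta)D. \tag{8}$$
For $l\in I_i$, with the convention $\bar x_0=\bar x_{n+1}=0$,
$$g_l=D_i\Big(x_l-\delta\sigma\,\bar x_{i-1}-\frac\delta\sigma\,\bar x_{i+1}\Big).$$

Start at $(1,\dots,1)$, so that $R=1$, and write $\tau=1+t$. We claim that every coordinate in $I_i$ equals $\tau$ for $1\le\tau\le q^{i-1}$. This is trivial for $i=1$. Assume it for $i-1$. For $\tau\le q^{i-1}$, the speed limit gives
$$\bar x_{i-1}\ge\min\{\tau,\,2q^{i-2}-\tau\}\ge\Big(\frac2q-1\Big)\tau=\frac{2\tau}{\delta\sigma}.$$
All coordinates are at most $\tau$ in absolute value. Hence for $l\in I_i$,
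$$g_l\le D_i\,\tau\,(1-2+\delta/\sigma)<0 .$$
So $\dot x_l=1$ on this interval, which proves the claim.

The last block thus reaches the value $q^{n-1}$ at time $q^{n-1}-1$, and it must return to zero. Therefore
$$\sup_t\|x(t)\|_\infty\ge q^{n-1},\qquad T+1\ge2q^{n-1}. \tag{9}$$
Take $n=r$ blocks of size one and $\delta=\frac14$, and let $\sigma\to\infty$. Then $q\to2$. If $d>r$, add coordinates on which $f$ does not depend. ∎

## Appendix B. Proof of Proposition 3

**Lower bounds.** Take $\delta=\frac{\kappa-1}{2(\kappa+1)}$, an integer $\sigma>2/\delta$, and $|I_i|=\sigma^{2(n-i)}$. Then $D$ is a multiple of the identity, so the condition number is at most $\kappa$ by (8). The construction uses at most $\sigma^{2n}$ coordinates. Any remaining coordinates are decoupled, given curvature $D_1$, and started at zero. With $n=\lfloor\log d/(2\log\sigma)\rfloor$, inequality (9) gives
$$1+M(d,\kappa)\ge\tfrac12\,d^{\,\log q/(2\log\sigma)}. \tag{10}$$
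If $n=0$, this follows from $M\ge1$. Hence $e_-(\kappa)>0$. As $\kappa\downarrow1$, choose $\sigma=\lceil\delta^{-1}\log(1/\delta)\rceil$. Then $q\to2$ and $\log\sigma\sim\log\frac1{\kappa-1}$, which gives the asymptotic lower bound.

Next take blocks of size one, $\delta=\frac14$ and $\sigma=16$, so that $q=\frac43$. The condition number is at most $3\cdot256^{n-1}$. Choose the largest admissible $n\le d$ and add decoupled coordinates as before. Together with $M\ge1$, this gives
$$\log(1+M)\ge c\min\{d,\log\kappa\}$$
for an absolute $c>0$. Combining this with (10) at $\kappa=2$ proves the lower bound in the last claim.

**Upper bounds.** Propositions 1 and 2 give $1+M\le\min\{2^d,\,2(\kappa d)^{1/4}\}$. It remains to bound $e_+(\kappa)$ for $\kappa$ near $1$.

Rescale $A$ so that $A=I+B$ with $\|B\|_2\le\chi:=\frac{\kappa-1}{\kappa+1}$. Use $\tau=R+t$ as the time variable, and write $F(\tau)$ for the loss. We show that for $\tau_0\ge R$ and $\theta\in(0,1]$,
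$$F\big(2(1+\theta)\tau_0\big)\le\frac{(\kappa-1)^2}{\theta}F(\tau_0). \tag{11}$$

Almost everywhere, $\frac{d}{d\tau}|g_i|=-\dot x_i\dot g_i$. Indeed, this is clear when $g_i\ne0$, and both sides vanish almost everywhere on $\{g_i=0\}$. Thus
$$\frac{d}{d\tau}\|g\|_1=-\dot x^TA\dot x\le0 .$$
Put $\tau_1=(1+\theta)\tau_0$. By (3) and this monotonicity, $\|g(\tau_1)\|_1\le F(\tau_0)/(\theta\tau_0)$. The Cauchy–Schwarz inequality then gives
$$\int_{\tau_1}^{2\tau_1}\|\dot x\|_2\,d\tau\le\Big(\frac{\tau_1\|g(\tau_1)\|_1}{1-\chi}\Big)^{1/2}\le Q:=\Big(\frac{2F(\tau_0)}{\theta(1-\chi)}\Big)^{1/2}.$$
Also $\|x(\tau_1)\|_2\le Q$. Let $\zeta_i$ be the maximum of $|(Bx)_i|$ over $[\tau_1,2\tau_1]$. Then
$$\zeta_i\le|(Bx(\tau_1))_i|+\int_{\tau_1}^{2\tau_1}|(B\dot x)_i|\,d\tau ,$$
so $\|\zeta\|_2\le2\chi Q$ by Minkowski's inequality.

On this interval, whenever $|x_i|>\zeta_i$, the entry $g_i$ has the sign of $x_i$, and $|x_i|$ decreases at unit speed. Since $|x_i(\tau_1)|\le\tau_1$, we get $|x_i(2\tau_1)|\le\zeta_i$. Therefore
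$$F(2\tau_1)\le\tfrac12(1+\chi)\|\zeta\|_2^2\le4\kappa\chi^2F(\tau_0)/\theta .$$
This implies (11), because $4\kappa\le(\kappa+1)^2$.

Now take $\theta=1/\log\frac1{\kappa-1}$ and $\omega=\theta/(\kappa-1)^2$, with $\kappa$ so close to $1$ that $\theta\le1<\omega$. Initially $2F\le\kappa d\lambda_dR^2$. After $j=\lceil\log(\kappa d)/\log\omega\rceil$ applications of (11), we have $2F\le\lambda_dR^2$. By the PL bound, the flow stops within a further time $R$. Hence
$$T/R\le(2+2\theta)^j\le4(\kappa d)^{\log(2+2\theta)/\log\omega}.$$
Since $\theta\to0$ and $\log\omega\sim2\log\frac1{\kappa-1}$, this matches the lower bound. ∎

## Appendix C. Proof of Proposition 4

**Speed.** In each coordinate,
$$\dot x_i^2\le\frac{g_i^2}{v_i+\epsilon^2}\le1+\frac1a\frac{d}{dt}\log(v_i+\epsilon^2).$$
This is a continuous form of an estimate of Défossez et al. (2022). Using $|\dot x_i|\le(1+\dot x_i^2)/2$ and $v_i\le G^2$, we obtain
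$$\|x(t)\|_\infty\le\rho+t,\qquad\rho:=R+\ell/(2a).$$

**Energy.** We add a function of $v$ to the loss, as is usual for RMSprop (see, for example, Dimitrieski et al., 2026). Let $p_i=\sqrt{v_i}+\epsilon$ and
$$W=\frac1a\sum_i\int_0^{v_i}\frac{ds}{2(\sqrt s+\epsilon)}\le\frac1a\sum_ip_i,\qquad E=f+W .$$
Differentiating and using $p_i^2-v_i\le2\epsilon p_i$ gives
$$-\dot E=\sum_i\frac{g_i^2+v_i}{2p_i}\ge\sum_i\frac{g_i^2+p_i^2}{2p_i}-d\epsilon\ge\max\Big\{\|g\|_1,\frac{aW}2\Big\}-d\epsilon .$$
In particular $E$ is nonincreasing.

**Conclusion.** Suppose that the claimed inequality fails. Since $f$ decreases along the flow, it also fails with $x(t_*)$ replaced by $x(t_1)$, where $t_1=t_*-\rho>0$. For $t\le t_1$ we then have
$$\|g\|_1\ge\frac{2f}{\|x\|_\infty}\ge\frac{2f(x(t_1))}{t_*}>\frac{d\epsilon}\theta .$$
Consequently
$$-\dot E\ge(1-\theta)\max\{\|g\|_1,\,aW/2\}.$$

Let $S=\{t\le t_1:W\le\theta f\}$. Outside $S$ we have $W>\theta E/(1+\theta)$, and so $-\dot E\ge a\theta E/4$. Now $E(0)=f(x_0)\le dGR/2$, while $E(t_1)\ge f(x(t_1))\ge Rd\epsilon/2$. Thus $\log(E(0)/E(t_1))\le\ell/2$, and the complement of $S$ has measure at most $t_b=2\ell/(a\theta)$.

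Put $Z=2E/(1+\theta)$ and $\gamma=\frac{1-\theta}{1+\theta}$. On $S$ we have $Z\le x^TAx$ and $\dot Z\le-2\gamma\|g\|_1$. Also $Z(t_1)>t_*^2\,d\lambda_{k+1}$. Since $1+1/\gamma=2/(1-\theta)$, inequality (7) gives
$$t_*\le\Big(\frac2{1-\theta}\Big)^k\Big(R+\frac{\ell}{2a}+\frac{2\ell}{a\theta}\Big)<t_* ,$$
a contradiction. ∎

## Appendix D. Proof of Proposition 5

Write $N=2H$, $f_n=f(x_n)$ and $\Lambda_i=\sum_j|A_{ij}|$. Since $A\preceq\mathrm{diag}(\Lambda_i)$,
$$f_{n+1}\le f_n-\eta\langle g_n,u_n\rangle+\frac{\eta^2}2\sum_i\Lambda_iu_{n,i}^2 . \tag{12}$$
In each part, let $\Gamma$ be the claimed bound, and suppose that $\|g_n\|_1>\Gamma$ for all $n<N$.

**Part (a).** Put $c=1-\alpha$, $n_0=\ell/c$, $\nu=\sqrt\alpha/c$ and $P_n=\sqrt{v_n+\epsilon^2}$. Note that $\nu\le n_0$. Coordinatewise,
$$P_{n+1}^2=\alpha P_n^2+c(g_n^2+\epsilon^2),\qquad P_{n+1}\le\sqrt{v_{n+1}}+\epsilon\le\sqrt2P_{n+1}.$$
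Let $L_n=\frac\alpha c\log(P_n^2/\epsilon^2)$, whose entries lie in $[0,n_0]$ for $n\le N$. Then
$$u_n^2\le\frac{g_n^2}{P_{n+1}^2}\le1+\frac\alpha c\Big(1-\frac{P_n^2}{P_{n+1}^2}\Big)\le1+L_{n+1}-L_n. \tag{13}$$
Summing $|u_n|\le(1+u_n^2)/2$ gives $\|x_n\|_\infty\le\rho+n\eta$, where $\rho=R+\eta n_0/2\le H\eta$.

Let $X=g_n^2/P_{n+1}$. Since $\sqrt\alpha P_n\le P_{n+1}$, the recursion for $P$ yields
$$X+\epsilon\ge\frac{P_{n+1}-\sqrt\alpha P_n}{c}\ge\nu(P_{n+1}-P_n)+\frac{P_{n+1}}2 .$$
We also have $X\ge|g_n|-P_{n+1}/4$ and $3g_nu_n\ge2X$. Adding the two lower bounds for $X$ and summing over coordinates gives
$$3\langle g_n,u_n\rangle\ge\|g_n\|_1+\tfrac14\|P_{n+1}\|_1+\nu\big(\|P_{n+1}\|_1-\|P_n\|_1\big)-d\epsilon. \tag{14}$$

Define $E_n=f_n+W_n+Y_n\ge0$, where
$$W_n=\frac{\eta\nu}3\|P_n\|_1,\qquad Y_n=\frac{\eta^2}2\sum_i\Lambda_i(n_0-L_{n,i}).$$
By (12)–(14) and $\|g_n\|_1>3\eta\Lambda+2d\epsilon$,
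$$E_{n+1}-E_n\le-\frac\eta3\Big(\|g_n\|_1+\frac{\|P_{n+1}\|_1}4-d\epsilon-\frac{3\eta\Lambda}2\Big)\le-\frac\eta6\|g_n\|_1-\frac c4W_n. \tag{15}$$
Summing over $H\le n<N$ shows that $E_H>H\eta\Gamma/6$.

Since $H\ge9n_0$, both $Y_n$ and $W_0$ are at most $\eta n_0\Gamma/6\le E_H/9$. Since $R\le H\eta$ and $d\epsilon\le\Gamma/2$, we also have $f_0\le dGR/2\le\frac{3G}{2\epsilon}E_H$. Therefore
$$E_0/E_H\le2+2G/\epsilon=e^{\ell/2}.$$

Call a step $n<H$ *bad* if $W_n>E_n/4$. By (15), a bad step multiplies $E$ by at most $1-c/16$, so there are at most $8n_0$ bad steps. At every other step $n<H$ we have $W_n+Y_n\le E_n/2$, that is, $E_n\le x_n^TAx_n$.

Let $Z$ interpolate the values $E_n$ linearly at the times $n\eta$. Let $S$ be the union of the intervals $[n\eta,(n+1)\eta)$ over the steps $n<H$ that are not bad. By (15), Lemma 2 applies with $y=x_n$, $\gamma=\frac1{12}$, $t_1=H\eta$ and $t_b=8n_0\eta$. Its last hypothesis holds because
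$$Z(t_1)>H\eta\Gamma/6\ge4H^2\eta^2d\lambda_{k+1}\ge(\rho+t_1)^2d\lambda_{k+1}.$$
Inequality (7) gives $\rho+H\eta\le13^k(R+9n_0\eta)\le H\eta$, a contradiction.

**Part (b).** When $\alpha=\beta$, the two bias-corrected moments use the same weights:
$$\hat m=\sum_{j=0}^n\pi_jg_{n-j},\qquad\hat v=\sum_{j=0}^n\pi_jg_{n-j}^2,\qquad\pi_j=\frac{\beta^j}{\sum_{l=0}^n\beta^l}.$$
By Jensen's inequality $\|u_n\|_\infty\le1$, so $\|x_n\|_\infty\le R+n\eta$.

Let $s^2=\sum_j\pi_j(g_{n-j}-g_n)^2$, coordinatewise. The weights $\pi_j$ are the law of a geometric variable conditioned to be at most $n$, so $\sum_j\pi_jj^2\le2/(1-\beta)^2$. Since $|g_{n-j,i}-g_{n,i}|\le j\eta\Lambda_i$, we get
$$s_i\le\sqrt2\,\eta\Lambda_i/(1-\beta).$$
Put $p=\sqrt{\hat v}+\epsilon$. We have $|\hat m-g_n|\le s$ and $p\le|g_n|+s+\epsilon$. Thus, in each coordinate,
$$g_nu_n\ge\frac{\hat m^2}p-s\ge2|\hat m|-p-s\ge|g_n|-4s-\epsilon .$$
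Inserting this in (12) gives
$$f_{n+1}-f_n\le-\eta\Big(\|g_n\|_1-\frac{7\eta\Lambda}{1-\beta}-d\epsilon\Big)\le-\frac\eta2\|g_n\|_1 .$$

Let $Z$ interpolate the values $2f_n$ linearly at the times $n\eta$. Summing over $H\le n<N$ gives
$$Z(H\eta)>H\eta\Gamma\ge(R+H\eta)^2d\lambda_{k+1}.$$
Apply Lemma 2 with $y=x_n$, $\rho=R$, $\gamma=\frac12$, $t_1=H\eta$ and $t_b=0$. It gives $R+H\eta\le3^kR\le H\eta$, a contradiction. ∎
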